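\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Minimal Hannan and Quinn Constants under Singular Information\\ for Causal Time Series with Bounded Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the constant $c$ of the penalty $2\,c\,D_m\log\log n$ can be when the Fisher information of overfitted models may be singular. We consider finite families of identifiable, short memory affine causal models with bounded volatility. The worst case is determined by the Denjoy--Carleman class of the parametrization. Suppose that the noise has a bounded density and satisfies Talagrand's transport inequality, as a Gaussian noise does. Then the threshold for strong consistency is an explicit function $\tau$ of the skewness and the kurtosis if the class is quasi-analytic, and it jumps to $\tau(1+\sigma)$ otherwise, where $\sigma\ge1$ is the Gevrey index of the class. In the second case the threshold for weak consistency is $\tau\sigma$. For a Student noise with more than eight degrees of freedom, some constant $c$ works on the whole class if and only if the class is quasi-analytic.
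\end{abstract}
\hspace{0.92cm}\textbf{Key words}: Time series, model selection, HQ criterion, singular information, Gevrey class.

\section{\textsc{Introduction}}

A penalized likelihood criterion charges a price for each parameter. A low price helps to detect small effects, so one looks for the lowest price which still leads to the true model. For autoregressions, Hannan and Quinn (HQ) \cite{hq} found that the penalty $2\,c\,D_m\log\log n$, where $D_m$ is the dimension of the model $m$, is strongly consistent when $c>1$. Kamila \cite{kamila} asked for the analogous minimal constant in the following class.

\medskip
\noindent\textbf{Class} $\mathcal{AC}(M,f)$: the processes such that
\begin{equation}\label{eq:ac}
X_t=M(X_{t-1},X_{t-2},\ldots)\,\xi_t+f(X_{t-1},X_{t-2},\ldots),\qquad t\in\Z,
\end{equation}
where the $\xi_t$ are i.i.d. with mean zero and variance one.

\medskip
In the classical cases, the constant proposed in \cite{kamila} depends only on the kurtosis of the noise. Four of the five assumptions of that paper are standard: identifiability, nonsingular information in the \emph{true} model, a volatility bounded from below, and eight moments. The fifth involves the inverse of the information matrix of every \emph{overfitted} model. Can it be removed? And if so, at what cost in the constant?

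The results that we know of do not answer these questions. With invertible information, Kengne \cite{kengne1,kengne2} shows that large constants are sufficient and small ones are not, and Fasen and Kimmig \cite{fasen} find the exact constant for CARMA models. For i.i.d. data, Rotnitzky et al. \cite{rot} treat identifiable models with one degenerate direction of finite order. Watanabe \cite{wata} shows by resolution of singularities that the likelihood ratio of analytic models is bounded in probability. The closest work is that of Gassiat and van Handel \cite{gvh}, also for i.i.d. data. They bound the log-likelihood ratio almost surely under a local entropy condition, up to an unspecified constant. When the normalized scores have a finite entropy integral and a suitable envelope, their bound is $(1+o(1))\log\log n$ in every dimension, so that the classical constant suffices.

Our main contribution is the exact worst-case constant, for short memory models with bounded volatility, as a function of the smoothness of $\theta\mapsto(f_\theta,M_\theta)$. Smoothness is measured by a Denjoy--Carleman class with Gevrey index $\sigma\in[1,\infty]$. With $\mu_j=\E[\xi_0^j]$, put
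\begin{equation}\label{eq:tau}
\tau=\frac14\Big(\mu_4+1+\sqrt{(\mu_4-3)^2+8\mu_3^2}\Big),
\end{equation}
so that $\tau=1$ for a Gaussian noise. When the noise has a bounded density and satisfies Talagrand's inequality, the thresholds for $c$ are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & weak consistency & strong consistency\\ \hline
quasi-analytic class & $0$ & $\tau$\\
any other class & $\tau\sigma$ & $\tau(1+\sigma)$
\end{tabular}
\end{center}
Thus the invertibility assumption can be removed at no cost exactly when the class is quasi-analytic. In every other class the constant at least doubles. For a Student noise the loss is larger: outside the quasi-analytic classes, no power of $\log n$ is a sufficient price.

Several tools come from elsewhere. Many orthogonal directions make the likelihood ratio diverge in the unidentifiable models of \cite{hart,fuku}, and our examples pack as many of them as the smoothness allows into an identifiable model. The quasi-analytic case follows the method of \cite{wata}, with the resolution theorem of \cite{bm}. Bounding complexity by polynomial approximation is an idea of Yomdin \cite{yomdin}; see \cite{bly} for ultradifferentiable maps. We combine it with Fekete points, as in \cite{bbcl}, and with the transport inequality of \cite{dgw}.

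\medskip
\noindent Section \ref{sec:cons} gives the assumptions and the results. The extremal families are constructed in Section \ref{sec:ex}, and the proofs are in Section \ref{sec:proof}.

\section{\textsc{Model Selection Consistency}}\label{sec:cons}
\subsection{Model Selection Procedure}

Let $\Theta\subset\R^d$ be compact, and let $X_1,\ldots,X_n$ be observed from the stationary process $\mathcal{AC}(M_{\theta^*},f_{\theta^*})$, where $\theta^*$ is interior to $\Theta$. A model is a set $m\subset\{1,\ldots,d\}$. It has dimension $D_m=\#m$ and a nonempty parameter set $\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin m\}$. The family $\mathcal M$ of candidates contains $m^*=\{i:\theta_i^*\ne0\}$.

For a function $h$ of the past, write $h^t=h(X_{t-1},X_{t-2},\ldots)$. With $H_\theta=M_\theta^2$, set
\[
L_n(\theta)=-\frac12\sum_{t=1}^nq_t(\theta),\qquad q_t(\theta)=\frac{(X_t-f^t_\theta)^2}{H^t_\theta}+\log H_\theta^t .
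\]
Replacing $X_0,X_{-1},\ldots$ by $0$ gives the computable versions $\widehat q_t$ and $\widehat L_n$. The selected model is
\[
\widehat m\in\argmin_{m\in\mathcal M}\Big\{-2\max_{\Theta(m)}\widehat L_n+\kappa_nD_m\Big\},
\]
and HQ$(c)$ denotes the choice $\kappa_n=2c\log\log n$. For $m\supsetneq m^*$, put
\[
k=D_m-D_{m^*},\qquad \Delta_n(m)=\max_{\Theta(m)}\widehat L_n-\max_{\Theta(m^*)}\widehat L_n .
\]

\subsection{Assumptions}

We say that $h$ has Lipschitz coefficients $(\alpha_j)$ if $|h(x)-h(x')|\le\sum_j\alpha_j|x_j-x_j'|$.

\medskip
\noindent\textbf{Assumption A0}: {\it $f_\theta(x)$ and $M_\theta(x)$ are continuous in $\theta$. The functions $f_\theta,M_\theta$ for $\theta\in\Theta$, and $\partial_\theta f_\theta,\partial_\theta M_\theta$ for $\theta$ near $\theta^*$, have Lipschitz coefficients $(\alpha_j)$ with $\sum_jj\alpha_j<\infty$. Moreover, there are $a_j\ge0$ with $\sum_ja_j<1$ such that}
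\[
|f_{\theta^*}(x)-f_{\theta^*}(x')|+|M_{\theta^*}(x)-M_{\theta^*}(x')|\le\sum_ja_j|x_j-x'_j| .
\]
The functions are defined on the sequences for which $Y(x):=1+\sum_j\alpha_j|x_j|$ is finite. Under \textbf{A0}, equation \eqref{eq:ac} has a stationary, ergodic, causal and square integrable solution \cite{dw}.

\medskip
\noindent\textbf{Assumption A1}: {\it If $(f^0_\theta,M^0_\theta)=(f^0_{\theta'},M^0_{\theta'})$ a.s., then $\theta=\theta'$.}

\medskip
\noindent\textbf{Assumption A2}: {\it The vectors $(\partial_if^0_{\theta^*},\partial_iM^0_{\theta^*})$, $i\in m^*$, are linearly independent in $L^2$.}

\medskip
\noindent\textbf{Assumption A3}: {\it $M_\theta(x)$ is bounded above and below by positive constants.}

\medskip
\noindent\textbf{Assumption A4}: $\E[\xi_0^8]<\infty$.

\medskip
\noindent These correspond to the first four assumptions of \cite{kamila}, with an upper bound added in \textbf{A3}. Nothing is assumed on the information in the coordinates outside $m^*$. For the exact constants we strengthen \textbf{A4}. Let $d_2$ be the quadratic Wasserstein distance. A law $\mu$ satisfies Talagrand's inequality $T_2(C)$ if $d_2(\mu',\mu)^2\le C\,\mathrm{KL}(\mu'|\mu)$ for every law $\mu'$.

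\medskip
\noindent\textbf{Assumption A4$'$}: {\it The law of $\xi_0$ has a bounded density and satisfies $T_2(C)$ for some $C$.}

\medskip
\noindent The inequality holds for the Gaussian law and its Lipschitz images, such as the uniform law, and it implies sub-Gaussian tails \cite{gl}.

We now describe the smoothness. A \emph{weight} is a sequence $W=(W_r)_{r\ge0}$ such that $W_0=W_1=1$, $W_r/r!$ is log-convex, and $\sup_{r\ge1}(W_{r+1}/W_r)^{1/r}<\infty$. Then $W_r\ge r!$, $W_rW_{r'}\le W_{r+r'}$, and $W_r^{1/r}$ is nondecreasing. The weight is \emph{quasi-analytic} if $\sum_rW_{r-1}/W_r=\infty$. Its \emph{Gevrey index} is
\[
\sigma=\limsup_{r\to\infty}\frac{\log W_r}{r\log r}\in[1,\infty].
\]
\textbf{Assumption S}$(W)$: {\it There is $B$ such that, for all $x$, all multi-indices $\beta$ and all $\theta$ in a neighbourhood of $\theta^*$,}
\[
|\partial_\theta^\beta f_\theta(x)|\le B^{|\beta|+1}W_{|\beta|}\,Y(x),\qquad|\partial_\theta^\beta M_\theta(x)|\le B^{|\beta|+1}W_{|\beta|}.
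\]
For example,
\begin{itemize}
\item $W_r=r!$ gives the analytic parametrizations, such as that of AR$(p)$ models;
\item the \emph{Gevrey weight} $W_r=r!^{\sigma}$, $1<\sigma<\infty$, has index $\sigma$ and is not quasi-analytic;
\item $W_r=r!\prod_{j<r}\log^b(e+j)$, $b\ge0$, has index $1$ and is quasi-analytic if and only if $b\le1$.
\end{itemize}
For a given noise, $\mathcal C(W)$ denotes the set of all families (parametrization, $\theta^*$ and $\mathcal M$) which satisfy \textbf{A0}--\textbf{A3} and \textbf{S}$(W)$. A criterion is \emph{strongly consistent on} $\mathcal C(W)$ if $\widehat m\to m^*$ a.s. for each of them. It is \emph{weakly consistent on} $\mathcal C(W)$ if $\P(\widehat m=m^*)\to1$ for each of them.

\subsection{Consistency Result}

The first proposition bounds what an overfitted model can gain.

\begin{proposition}\label{prop:up}
Consider a family in $\mathcal C(W)$ and a model $m\supsetneq m^*$.
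\begin{enumerate}
\item If \textbf{A4} holds and $W$ is quasi-analytic, then $\Delta_n(m)=O_\P(1)$ and
\[\limsup_{n\to\infty}\frac{\Delta_n(m)}{\log\log n}\le\tau\quad a.s.\]
\item If \textbf{A4$'$} holds and $\sigma<\infty$, then $\P(\Delta_n(m)>b\log\log n)\to0$ for every $b>\tau k\sigma$, and
\[\limsup_{n\to\infty}\frac{\Delta_n(m)}{\log\log n}\le\tau(1+k\sigma)\quad a.s.\]
\end{enumerate}
\end{proposition}

The bounds of the second part are attained in every class which is not quasi-analytic, and for every $k$.

\begin{proposition}\label{prop:low}
Assume \textbf{A4$'$}, let $W$ be a weight which is not quasi-analytic, and let $k\ge1$. There is a family $\{m^*,m\}$ in $\mathcal C(W)$, with $k$ superfluous parameters, geometrically decreasing Lipschitz coefficients and true process $X=\xi$, such that
\[
\limsup_{n\to\infty}\frac{\Delta_n(m)}{\log\log n}\ge\tau(1+k\sigma)\quad a.s.
\]
and $\limsup_n\P(\Delta_n(m)>b\log\log n)=1$ for every $b<\tau k\sigma$. For a Gevrey weight, the family can be chosen so that moreover
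\[
\limsup_{n\to\infty}\big(\Delta_n(m)-\tau(1+k\sigma)\log\log n\big)=+\infty\quad a.s.
\]
\end{proposition}

Together they give the main result.

\begin{theo}\label{theo:main}
Let the noise satisfy \textbf{A4$'$}, let $W$ be a weight with index $\sigma$, and let $c>0$.
\begin{enumerate}
\item Let $W$ be quasi-analytic. Then HQ$(c)$ is weakly consistent on $\mathcal C(W)$, and it is strongly consistent on $\mathcal C(W)$ if and only if $c>\tau$.
\item Let $W$ not be quasi-analytic. Then HQ$(c)$ is strongly consistent on $\mathcal C(W)$ if $c>\tau(1+\sigma)$, and is not if $c<\tau(1+\sigma)$. It is weakly consistent on $\mathcal C(W)$ if $c>\tau\sigma$, and is not if $c<\tau\sigma$.
\item For a Gevrey weight, HQ$(c)$ is strongly consistent on $\mathcal C(W)$ if and only if $c>\tau(1+\sigma)$.
\end{enumerate}
\end{theo}

\begin{remark}
\begin{enumerate}
\item When $\mu_3=0$, $\tau=\max(1,(\mu_4-1)/2)$. This is twice the constant announced in \cite{kamila}, where a factor $2$ is lost in the overfitting inequality. The regular example of Section \ref{sec:over} shows that the factor is needed. No result of \cite{kamila} is used here.
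\item The almost sure gain is claimed in \cite{kamila} to grow linearly with the dimension. This is not so for regular models (see \cite{gvh} and the first part of Proposition \ref{prop:up}). Proposition \ref{prop:low} shows that linear growth does occur once quasi-analyticity is lost.
\item The thresholds are worst-case values, and a particular family may need less. The negative statements apply a fortiori to the whole affine causal class. The positive ones use bounded volatility and so do not cover GARCH models. In part 2 we leave open the boundary values of $c$, apart from the case settled in part 3.
\end{enumerate}
\end{remark}

\subsection{Noise with Polynomial Tails}

In the second part of Proposition \ref{prop:up}, \textbf{A4$'$} cannot be replaced by any fixed number of moments.

\begin{proposition}\label{prop:heavy}
Let $\xi_0$ be a standardized Student variable with $\nu>8$ degrees of freedom, and let $W$ not be quasi-analytic. For $k\ge1$ and $0<b<2k\sigma/\nu$, there is a family $\{m^*,m\}$ in $\mathcal C(W)$, with $k$ superfluous parameters and $M_\theta\equiv1$, such that $\limsup_n\P(\Delta_n(m)>(\log n)^b)=1$.
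\end{proposition}

\begin{theo}\label{theo:heavy}
Let $\xi_0$ be a standardized Student variable with $\nu>8$ degrees of freedom. If $W$ is quasi-analytic, HQ$(c)$ is strongly consistent on $\mathcal C(W)$ for every $c>\tau$. Otherwise, no criterion with $\kappa_n$ bounded by a power of $\log n$ is weakly consistent on $\mathcal C(W)$. This includes the BIC.
\end{theo}

\section{\textsc{The Extremal Families}}\label{sec:ex}

In this section $W$ is not quasi-analytic, and the distribution function $F_\xi$ of the noise is Lipschitz. We take $\Theta=[-1,1]^k$, $\theta^*=0$, $m^*=\emptyset$ and $m=\{1,\ldots,k\}$. The true process will be $X=\xi$.

\subsection{Ingredients}

\noindent\textbf{Cutoffs.} Given an open interval and a compact subinterval, there is a smooth $\Phi:\R\to[0,1]$, supported in the first and equal to $1$ on the second, with $|\Phi^{(r)}|\le CW_r$. Indeed, convolve an indicator function with uniform densities on intervals of lengths $l_1,l_2,\ldots$ having a small sum. Then $|\Phi^{(r)}|\le2^r/(l_1\cdots l_r)$, and we may take $l_r=2W_{r-1}/W_r$ for large $r$ \cite[Section 1.3]{hor}. Taking products, fix for each $j\ge1$ a function $\Phi_j$ supported in $(2^{-j-1},2^{-j})^k$ and equal to $1$ on a cube $I_j$, with $|\partial^\beta\Phi_j|\le C_jW_{|\beta|}$.

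\medskip
\noindent\textbf{A flat increasing function.} For any positive sequence $(\varepsilon_j)$, there is an odd, strictly increasing function $\chi$ on $[-1,1]$ with
\begin{equation}\label{eq:chi}
|\chi^{(r)}|\le W_r/(8k)\quad(r\ge0),\qquad\chi(2^{-j})\le\varepsilon_j/(2k)\quad(j\ge1).
\end{equation}
To obtain it, enumerate the intervals with rational endpoints in $(0,1)$. Let $\chi_i$ be the odd function whose derivative on $[0,1]$ is a nonzero cutoff supported in the $i$th interval. Since $\chi_i$ vanishes near $0$, a positive multiple of it satisfies \eqref{eq:chi} with an extra factor $2^{-i}$. The sum of these multiples is $\chi$.

\medskip
\noindent\textbf{Frequencies.} Call a pair $(s,\omega)$, with $\omega$ a positive integer, \emph{admissible} if
\begin{equation}\label{eq:adm}
(4\pi\omega)^r\le e^{s/2}\,W_r\qquad\text{for all }r\ge0 .
\end{equation}
If $0<\sigma'<\sigma$, then $(s,\lfloor s^{\sigma'}\rfloor)$ is admissible for arbitrarily large $s$. Indeed, take $\sigma'<\sigma''<\sigma$, a large $r_0$ with $W_{r_0}\ge r_0^{\sigma''r_0}$, and $s=r_0\log^2r_0$. For $r\ge r_0$ we have $4\pi\omega\le r_0^{\sigma''}\le W_r^{1/r}$. For $r\le r_0$ we have $(4\pi\omega)^r\le r_0^{\sigma''r_0}\le e^{s/2}$. For a Gevrey weight, the inequality $y^r/r!^\sigma\le\exp(\sigma y^{1/\sigma})$ shows that
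\begin{equation}\label{eq:gev}
\omega=\big\lfloor(4\pi)^{-1}\big(s/(2\sigma)\big)^\sigma\big\rfloor
\end{equation}
is admissible for all large $s$.

\medskip
\noindent\textbf{Orthogonal regressors.} For an integer $i\ge1$ with binary digits $i_1,i_2,\ldots$, put
\[
\varphi_i(x)=\sqrt2\cos\Big(2\pi\sum_li_lF_\xi(x_l)\Big).
\]
The variables $F_\xi(\xi_t)$ are independent and uniform, so the $\varphi_i^0$ are orthonormal. The function $\varphi_i$ depends on at most $1+\log_2i$ lags, with uniformly bounded Lipschitz coefficients. We number the points $y$ of the grid $\{0,1/\omega,\ldots,1-1/\omega\}^k$ from $k+1$ to $k+\omega^k$, and write $\varphi_y$ accordingly.

\medskip
\noindent\textbf{Blocks.} Let
\[
\Pi_\omega(\theta)=\prod_{r=1}^k\Big(\frac{\sin\pi\omega\theta_r}{\omega\sin\pi\theta_r}\Big)^2,\qquad P_\omega(\theta,x)=\sin(2\pi\omega\theta_1)\sum_y\Pi_\omega(\theta-y)\,\varphi_y(x).
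\]
The Fej\'er kernels $\Pi_\omega(\theta-y)$ are nonnegative and sum to $1$. Hence $P_\omega$ is a trigonometric polynomial in $\theta$, bounded by $\sqrt2$ and of degree at most $2\omega$ in each variable. It vanishes at each grid point $y$, and leaves zero there in the direction $\varphi_y$.

\subsection{The Family of Proposition \ref{prop:low}}\label{sec:fam}

Take finite numbers $\sigma_j\uparrow\sigma$ with $0<\sigma_j<\sigma$, and admissible pairs $(s_j,\omega_j)$ with $s_j\to\infty$ and $\omega_j=\lfloor s_j^{\sigma_j}\rfloor$. For a Gevrey weight, use \eqref{eq:gev} instead. With $\varepsilon_j=e^{-5s_j}$ in \eqref{eq:chi}, define
\begin{equation}\label{eq:G}
G_\theta(x)=\sum_{j\ge1}\Phi_j(\theta)\,e^{-s_j}P_{\omega_j}(\theta,x)+\sum_{r=1}^k\chi(\theta_r)\,\varphi_r(x).
\end{equation}
Let $\Sigma$ be the covariance matrix of
\[
T_t=\big(\xi_t,(\xi_t^2-1)/\sqrt2\big).
\]
Its largest eigenvalue is the number $\tau\ge1$ of \eqref{eq:tau}. Let $\mathbf u=(u_1,u_2)$ be an associated unit eigenvector, and set
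\begin{equation}\label{eq:fM}
f_\theta=u_1G_\theta,\qquad M_\theta=1+u_2G_\theta/\sqrt2 .
\end{equation}

This family belongs to $\mathcal C(W)$ as soon as each $s_j$ is large enough. By Bernstein's inequality, \eqref{eq:adm} and the Leibniz rule, the derivative $\partial_\theta^\beta$ of the $j$th term of \eqref{eq:G} is bounded by $C_je^{-s_j/2}2^{|\beta|}W_{|\beta|}$, with a new constant $C_j$. Applied to differences in $x$, the same argument gives this bound for its Lipschitz coefficients. These vanish beyond the lag $1+\log_2(k+\omega_j^k)$. For large $s_j$ the derivative is therefore at most $2^{-j-2}2^{|\beta|}W_{|\beta|}$, and its $l$th Lipschitz coefficient is at most $2^{-j-l}2^{|\beta|}W_{|\beta|}$. Thus $|G|\le1/2$ and $G_0=0$, and \textbf{A0}, \textbf{A3} and \textbf{S}$(W)$ hold. Assumption \textbf{A1} follows from $\E[G^0_\theta\varphi^0_r]=\chi(\theta_r)$, and \textbf{A2} is void.

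\subsection{The Family of Proposition \ref{prop:heavy}}\label{sec:fam2}

Choose $\sigma'<\sigma$ and $b'$ with $b<b'<2k\sigma'/\nu$. For an admissible pair with $\omega=\lfloor s^{\sigma'}\rfloor$, put
\[
h=s^{b'/2},\qquad n=\lfloor\omega^ke^{\nu s}\rfloor .
\]
Divide $J=[e^s,2e^s]$ into $\omega^k$ equal intervals $J_y$. Let $\phi_y$ be the trapezoidal function equal to $1$ on the middle third of $J_y$ and to $0$ outside $J_y$. In each term of \eqref{eq:G}, replace $e^{-s}P_\omega$ by
\[
h\sum_y\Pi_\omega(\theta-y)\,\phi_y(x_1).
\]
Take $\varepsilon_j=n_j^{-2}$, $f_\theta=G_\theta$ and $M_\theta=1$.

We have $\phi_y(x_1)\le e^{-s}|x_1|$, and $\phi_y$ has Lipschitz constant $3\omega^ke^{-s}$. The bounds above therefore hold again, with an extra factor $|x_1|$ for the derivatives, because powers of $s$ are absorbed by $e^{-s/2}$. This gives \textbf{A0} and \textbf{S}$(W)$. On the event $\{X_{-1}<0\}$ we have $f^0_\theta=\sum_r\chi(\theta_r)\varphi_r^0$. The $\varphi_r^0$ are analytic functions of the $F_\xi(X_{-l})$, so they stay linearly independent on this event. This gives \textbf{A1}.

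\section{\textsc{Proofs}}\label{sec:proof}

The letter $C$ denotes constants which may change from line to line. Put
\[
g_t(\theta)=\big(f^t_\theta-f^t_{\theta^*},\,M^t_\theta-M^t_{\theta^*}\big),\qquad
z_t(\theta)=\Big(\frac{M^t_{\theta^*}(f^t_\theta-f^t_{\theta^*})}{H^t_\theta},\ \frac{1-H^t_{\theta^*}/H^t_\theta}{\sqrt2}\Big),
\]
and $K(\theta)=\E|g_0(\theta)|^2$. By \textbf{A3}, $C^{-1}|g_t|\le|z_t|\le C|g_t|$. Substituting \eqref{eq:ac} in $q_t$ gives
\begin{equation}\label{eq:ell}
\ell_n(\theta):=L_n(\theta)-L_n(\theta^*)=S_n(\theta)-\sum_{t=1}^n\Psi(z_t(\theta)),\qquad S_n(\theta):=\sum_{t=1}^n\langle z_t(\theta),T_t\rangle,
\end{equation}
where, for $z=(z',z'')$,
\[
\Psi(z)=\frac{z'^2}{2(1-\sqrt2z'')}-\frac{z''}{\sqrt2}-\frac12\log(1-\sqrt2z'').
\]
We have $\Psi(z)>0$ for $z\ne0$, and $\Psi(z)=\frac12|z|^2(1+O(|z''|))$ as $z''\to0$. By \textbf{S}$(W)$, $|z_t''(\theta)|\le C|\theta-\theta^*|$ near $\theta^*$. So, for each $\eta\in(0,1/10)$, on some neighbourhood of $\theta^*$,
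\begin{equation}\label{eq:Q}
\ell_n(\theta)\le Q_n(\theta):=S_n(\theta)-\frac{1-\eta}2\sum_{t=1}^n|z_t(\theta)|^2 .
\end{equation}

Under \textbf{A4$'$}, let $\psi(z)=\log\E\,e^{\langle z,T_0\rangle}$. The variable $\xi_0$ is sub-Gaussian and $\xi_0^2-1$ is sub-exponential. Taylor's formula and the Cauchy--Schwarz inequality give respectively
\begin{equation}\label{eq:psi}
\psi(z)=\tfrac12z^\top\Sigma z+O(|z|^3)\ \text{ for small }z,\qquad\psi(z)\le C|z|^2\ \text{ for small }z''\text{ and all }z'.
\end{equation}
For a predictable sequence $\zeta$ in $\R^2$ with small second coordinate,
\[
\Lambda_n(\zeta)=\exp\sum_{t=1}^n\big(\langle\zeta_t,T_t\rangle-\psi(\zeta_t)\big)
\]
is a positive martingale with mean one.

\subsection{Proof of Theorems \ref{theo:main} and \ref{theo:heavy}}

\subsubsection{Overfitting Case}\label{sec:over}

HQ$(c)$ strictly prefers $m^*$ to $m\supsetneq m^*$ when $\Delta_n(m)<ck\log\log n$, and strictly prefers $m$ when the reverse strict inequality holds. Since $1+k\sigma\le k(1+\sigma)$ and $\mathcal M$ is finite, Proposition \ref{prop:up} excludes overfitting in all the positive statements. Proposition \ref{prop:low} with $k=1$ gives the negative statements in parts 2 and 3 of Theorem \ref{theo:main}. Proposition \ref{prop:heavy} with $k$ large gives the one in Theorem \ref{theo:heavy}.

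It remains to treat $c\le\tau$ in part 1. Take \eqref{eq:fM} with $G_\theta\equiv\theta\in[-1/2,1/2]$ and $\theta^*=0$. This regular family belongs to every $\mathcal C(W)$, and $\widehat L_n=L_n$. Evaluating \eqref{eq:ell} at $\theta_n=n^{-1}\sum_{t\le n}\langle\mathbf u,T_t\rangle$ gives $\Delta_n(m)\ge n\theta_n^2/2+o(1)$ a.s. The summands are i.i.d. with variance $\tau$ and have all moments. By Feller's integral test \cite{feller}, almost surely $n\theta_n^2>\tau(2\log\log n+\log\log\log n)$ infinitely often. So HQ$(c)$ overfits infinitely often.

\subsubsection{Misspecification/Underfitting Case}

If $m\not\supseteq m^*$, the compact set $\Theta(m)$ does not contain $\theta^*$. By Lemma \ref{lem:basic}, the loss in likelihood is almost surely of order $n$, so $m$ is eventually rejected whenever $\kappa_n=o(n)$. \qed

\subsection{Proof of Proposition \ref{prop:up}}

We work in the coordinates of $m$ and write $D=D_m$. By Lemma \ref{lem:basic}, for every neighbourhood $U$ of $\theta^*$ in $\Theta(m)$,
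\[
0\le\Delta_n(m)\le\sup_U\ell_n+O(1)\quad a.s.
\]
It is thus enough to bound $\sup_UQ_n$ for a small $U$, and then to let $\eta\to0$.

\subsubsection{Quasi-analytic Weights}

By the Leibniz rule, $|\partial^\beta K|\le C^{|\beta|+1}W_{|\beta|}$ near $\theta^*$, and $K$ vanishes only at $\theta^*$. The resolution theorem \cite[Theorem 5.9]{bm} states that a nonzero function of a quasi-analytic class becomes, after finitely many blowings-up, locally a monomial times a nonvanishing function. Blowings-up are proper and surjective. Hence a neighbourhood of $\theta^*$ is covered by finitely many sets $\pi([-1,1]^D)$, where $\pi$ is smooth near the cube and
\[
C^{-1}y^{2\gamma}\le K(\pi(y))\le Cy^{2\gamma}
\]
for a multi-index $\gamma$. The exponents are even because $K\ge0$.

Fix one chart. As $\|z_t(\pi(y))\|_2\le C|y_i|^{\gamma_i}$, the derivatives $\partial_i^r(z_t\circ\pi)$ with $r<\gamma_i$ vanish in $L^2$ on $\{y_i=0\}$. By continuity, they almost surely vanish at all points of this set. Taylor's formula with integral remainder, applied in each variable, gives
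\[
z_t(\pi(y))=y^\gamma\,b_t(y).
\]
The sequence $(b_t)$ is predictable, stationary and ergodic, and each derivative of $b_t$ is bounded by a constant times $Y^t$. The continuous function $v(y)=\E|b_0(y)|^2$ is bounded away from $0$. Put $\Gamma_n(y)=\sum_{t\le n}\langle b_t(y),T_t\rangle$. Maximizing over the scalar $y^\gamma$ and using the uniform ergodic theorem, we get
\begin{equation}\label{eq:qa}
Q_n(\pi(y))\le\frac{\Gamma_n(y)^2}{2(1-\eta)\sum_{t\le n}|b_t(y)|^2}=\frac{(1+o(1))\,\Gamma_n(y)^2}{2(1-\eta)\,n\,v(y)}\quad a.s.,\text{ uniformly in }y.
\end{equation}

We use the following law of the iterated logarithm \cite[Theorem 2.3]{cuny}. If $(d_t)$ is a stationary, ergodic, square integrable martingale difference sequence in a separable Hilbert space, then
\[
\limsup_{n\to\infty}\frac{\|\sum_{t\le n}d_t\|}{\sqrt{2n\log\log n}}=\sup_{\|a\|\le1}\|\langle a,d_0\rangle\|_2\quad a.s.
\]
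Apply it in the Sobolev space $H^{D+1}$ of the cube, which embeds in $C^1$. The functions $\Gamma_n/\sqrt{2n\log\log n}$ are then almost surely equicontinuous. Apply it also in $\R$, at each point of a countable dense set, where the variance is at most $\tau v(y)$. With \eqref{eq:qa}, this gives $\limsup_n\sup_UQ_n/\log\log n\le\tau/(1-\eta)$. Finally, $\E\|\Gamma_n\|_{H^{D+1}}^2=O(n)$ gives $\sup_UQ_n=O_\P(1)$. \qed

\subsubsection{Weights of Finite Index}

Since $W_r\le Cr!^{\sigma'}$ for every $\sigma'>\sigma$, we may assume that $W_r=r!^\sigma$ with $\sigma>1$. Let $N$ run over the large powers of $2$, and put
\[
\omega=(\log N)^\sigma,\qquad R=\omega^\eta,\qquad\lambda=(1-3\eta)/\tau,\qquad V_n(\theta)=\sum_{t\le n}|g_t(\theta)|^2 .
\]
Note that $\sum_N\omega^{-2}<\infty$.

\medskip
\noindent\textbf{Step 1: coordinates.} Put $v=(\theta_i)_{i\in m\setminus m^*}\in\R^k$ and $w_i=\E\langle\partial_ig_0(\theta^*),g_0(\theta)\rangle$ for $i\in m^*$. The Jacobian of $\theta\mapsto(w,v)$ at $\theta^*$ is block triangular, and it is invertible by \textbf{A2}. By the Cauchy--Schwarz inequality,
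\begin{equation}\label{eq:w}
|w|^2\le CK(\theta).
\end{equation}
Let $U$ be a small closed cube centred at $0$ in the coordinates $(w,v)$. Gevrey classes are stable under products, composition and local inversion, with constants depending only on those of the data \cite[Theorems 4.7 and 4.10]{bm}. So, in these coordinates, $|\partial^\beta z_t|+|\partial^\beta g_t|\le C^{|\beta|+1}|\beta|!^\sigma\,Y^t$.

By the ergodic theorem, there is a constant $B_1$ such that, almost surely for large $N$ and all $n\le N$, the functions $S_n$, $V_n-nK$ and $\lambda Q_n$ belong to
\begin{equation}\label{eq:GN}
\mathcal G_N=\big\{F:\ \sup_U|\partial^\beta F|\le N^2B_1^{|\beta|}|\beta|!^\sigma\text{ for all }\beta\big\}.
\end{equation}

\medskip
\noindent\textbf{Step 2: localization.} For $\rho\in\{R,2R,4R,\ldots\}$, let $U_\rho=\{\theta\in U:NK(\theta)\le\rho^2\}$. Fix $\theta\in U_\rho$ and $p\ge2$. Lemma \ref{lem:conc}(a) gives $\|V_n-nK\|_p\le C_p\rho$ for $n\le N$. The Burkholder--Rosenthal inequality gives $\E\max_{n\le N}|S_n|^p\le C_p\E V_N^{p/2}\le C_p\rho^p$. Therefore
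\begin{equation}\label{eq:three}
\max_{n\le N}|S_n|,\qquad|V_{N/2}-NK/2|,\qquad|V_N-NK|
\end{equation}
are at most $\rho^{3/2}$ at $\theta$, except with probability $C_p\rho^{-p/2}$.

Apply this at the points of the deterministic set given by Lemma \ref{lem:fekete}(a) for $Z=U_\rho$. For $p$ large, the total probability of failure is $\sum_\rho C_p\omega^{D+1}\rho^{-p/2}\le\omega^{-2}$. By the Borel--Cantelli lemma and Lemma \ref{lem:fekete}(a), almost surely for large $N$, the quantities \eqref{eq:three} are at most $C\rho^{3/2}$ on the whole of $U_\rho$, for every $\rho$.

Let $N/2\le n\le N$. On $U_\rho\setminus U_{\rho/2}$ with $\rho\ge2R$, we get
\[
Q_n\le C\rho^{3/2}-C^{-1}\big(\rho^2/8-C\rho^{3/2}\big)<0 .
\]
Since $Q_n(\theta^*)=0$, only $U_R$ matters. There $|\lambda Q_n|\le CR^2\le R^3$, and $|w|\le N^{-1/3}$ by \eqref{eq:w}. Lemma \ref{lem:fekete}(b) provides a deterministic set $Z_N\subset U_R$ such that
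\begin{equation}\label{eq:sum}
\#Z_N\le C\omega^{k+7D\eta},\qquad\sup_Ue^{\lambda Q_n}\le3\sum_{\theta\in Z_N}e^{\lambda Q_n(\theta)}.
\end{equation}

\medskip
\noindent\textbf{Step 3: comparison with martingales.} Let $\varepsilon=\sup_U|\theta-\theta^*|$. The constants of this step do not depend on $\varepsilon$. By \eqref{eq:psi}, there is $\delta>0$ such that, with $h_t=(|g_t|-\delta)_+$,
\[
\psi(\lambda z_t)\le\lambda\,\frac{1-2\eta}2\,|z_t|^2+Ch_t^2 .
\]
Here the first bound of \eqref{eq:psi} is used when $|g_t|\le2\delta$, and the second one otherwise. Hence
\begin{equation}\label{eq:cmp}
\lambda Q_n\le\log\Lambda_n(\lambda z)-C^{-1}V_{N/2}+C\sum_{t\le N}h_t^2,\qquad N/2\le n\le N .
\end{equation}
By \textbf{A0}, the Lipschitz coefficients of $|g_t|$ and of $h_t$ sum to at most $C\varepsilon$. For small $\varepsilon$, Lemma \ref{lem:conc}(b) gives $\E h_0^2\le C\varepsilon^2K$. Since $\#Z_N\le\omega^{2D}$ for large $N$, Lemma \ref{lem:conc}(a) shows that, with probability at least $1-\omega^{-2}$, at all points of $Z_N$,
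\[
\sum_{t\le N}h_t^2\le C\varepsilon^2(NK+\log\omega)\qquad\text{and}\qquad NK\le C(V_{N/2}+\log\omega).
\]
If $U$ was chosen small enough, \eqref{eq:cmp} then gives $\lambda Q_n\le\log\Lambda_n(\lambda z)+\eta\log\omega$ on $Z_N$.

\medskip
\noindent\textbf{Step 4: conclusion.} Let $\Lambda_N^*$ be the supremum over $n$ of the average of $\Lambda_n(\lambda z(\theta))$ over $\theta\in Z_N$. By \eqref{eq:sum} and Step 3, almost surely for large $N$ and all $N/2\le n\le N$,
\[
\lambda\sup_UQ_n\le(k+7D\eta+\eta)\,\sigma\log\log N+\log\Lambda_N^*+C .
\]
The maximal inequality for positive martingales gives $\P(\Lambda_N^*\ge a)\le1/a$. So $\Lambda^*_N=O_\P(1)$ and, by the Borel--Cantelli lemma, almost surely $\Lambda_N^*\le(\log N)^{1+\eta}$ for large $N$. Letting $\eta\to0$ proves both assertions. \qed

\subsection{Proof of Proposition \ref{prop:low}}

Consider the family of Section \ref{sec:fam}. On $I_j$ we have $|G_\theta-e^{-s_j}P_{\omega_j}|\le e^{-5s_j}$, whatever the other blocks are. By Lemma \ref{lem:block}, we can choose $s_j$ so large that the following two inequalities hold together with probability at least $1-1/j$:
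\[
\max_{e^{3s_j}\le n\le e^{6s_j}}\sup_\Theta\ell_n\ge\tau\big(\log(\omega_j^ks_j)+j\big),\qquad\sup_\Theta\ell_{\lceil2e^{4s_j}\rceil}\ge(1-1/j)\,\tau k\log\omega_j .
\]
In particular, they almost surely hold for infinitely many $j$. Since $\Theta(m^*)=\{0\}$, Lemma \ref{lem:basic} gives $\Delta_n(m)=\sup_\Theta\ell_n+O(1)$ a.s. For the values of $n$ involved, $\log\log n=\log s_j+O(1)$. Moreover, $\log\omega_j/\log s_j\to\sigma$, and for a Gevrey weight $\log\omega_j=\sigma\log s_j+O(1)$. The three assertions follow. \qed

\subsection{Proof of Proposition \ref{prop:heavy}}

Consider the $j$th block of Section \ref{sec:fam2}, with $j$ fixed and $s\to\infty$. The interval $J_y$ and its middle third have probabilities $p_y$ and $p_y'$ of exact order $1/n$, uniformly in $y$. Call a grid point $y\in I_j$ \emph{good} if exactly one of $\xi_0,\ldots,\xi_{n-1}$ lies in $J_y$, and it lies in the middle third. This has probability $np_y'(1-p_y)^{n-1}$, which is bounded away from $0$. For two distinct points, the joint probability is $1+o(1)$ times the product. By Chebyshev's inequality, with probability tending to one there are at least $\omega^k/C_j$ good points.

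The probability that two consecutive terms of $\xi_0,\ldots,\xi_n$ lie in $J$ is $O(\omega^{2k}/n)$, which tends to $0$. Condition on the times at which these variables lie in $J$ and on their values at those times. The other variables are then independent, with the law of $\xi_0$ given $\xi_0\notin J$. Each exceeds $h$ with probability of order $h^{-\nu}$, and $\omega^kh^{-\nu}\to\infty$. So, with probability tending to one, the visit to $J_y$ of some good $y$ is followed by a value $\xi_t\ge h$.

Up to errors of at most $n^{-2}$, $f_y^t$ equals $h$ at this time and $0$ at the other times in $\{1,\ldots,n\}$. Hence
\[
\ell_n(y)=\sum_{t\le n}\big(f^t_y\xi_t-(f_y^t)^2/2\big)\ge h^2/2-o_\P(1)=s^{b'}/2-o_\P(1).
\]
Since $\log n\sim\nu s$ and $b'>b$, choosing each $s_j$ large enough and applying Lemma \ref{lem:basic} ends the proof. \qed

\subsection{Technical Lemmas}

The first lemma is standard; compare \cite{bw,bkk}.

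\begin{lemma}\label{lem:basic}
Under \textbf{A0}, \textbf{A1}, \textbf{A3} and \textbf{A4}, almost surely $\sup_n\sup_\Theta|\widehat L_n-L_n|<\infty$, and $\limsup_nn^{-1}\sup_{\Theta\setminus U}\ell_n<0$ for every neighbourhood $U$ of $\theta^*$.
\end{lemma}
\begin{proof}
Let $X^{(J)}$ equal $0$ up to time $-J$ and follow \eqref{eq:ac} afterwards. Then $\|X_t^{(J)}-X_t\|_2=\delta_{t+J}$, where $\delta_i=\|X_0\|_2$ for $i\le0$ and $\delta_i\le\sum_ja_j\delta_{i-j}$ for $i\ge1$. So $(\delta_i)$ is bounded and $\limsup\delta_i\le(\sum_ja_j)\limsup\delta_i$. This shows that
\begin{equation}\label{eq:XJ}
X_t^{(J)}\to X_t\quad\text{boundedly in }L^2\text{ as }J\to\infty .
\end{equation}
As $M_{\theta^*}$ is bounded, induction gives $\sup_{t,J}\|X_t^{(J)}\|_8<\infty$, and so $X_0\in L^8$. Now
\[
\sup_\Theta|\widehat q_t-q_t|\le C(|X_t|+Y^t)^2\sum_{j\ge t}\alpha_j|X_{t-j}|.
\]
The expectation is at most $C\sum_{j\ge t}\alpha_j$, which is summable in $t$. This proves the first assertion. By the uniform ergodic theorem, $\ell_n/n$ converges uniformly to the continuous function $-\E\Psi(z_0(\theta))$. By \textbf{A1}, this limit is negative for $\theta\ne\theta^*$.
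\end{proof}

\begin{lemma}\label{lem:conc}
Assume \textbf{A0}, \textbf{A3} and \textbf{A4$'$}. There is $C$ such that the following holds for every function $h\ge0$ whose Lipschitz coefficients sum to at most $\varepsilon$.
\begin{enumerate}
\item[(a)] For all $n\ge1$ and $a>0$,
\[
\P\Big(\Big|\Big(\sum_{t\le n}(h^t)^2\Big)^{1/2}-\big(n\,\E(h^0)^2\big)^{1/2}\Big|>\varepsilon a\Big)\le Ce^{-a^2/C}.
\]
\item[(b)] If $\E(h^0)^2\le\delta^2/8$, then $\E(h^0-\delta)_+^2\le C\varepsilon^2\delta^{-2}\,\E(h^0)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Following \cite{dgw}, we first show that the law $\mu$ of $(X_t^{(J)})_{-J<t\le n}$ satisfies $T_2(C)$, with $C$ independent of $J$ and $n$. Let $X'$ have a law $\mu'$ with $\mathrm{KL}(\mu'|\mu)<\infty$, and let $\xi_t'$ be its residuals in \eqref{eq:ac}. At each time, given the joint past, couple $\xi_t'$ optimally with a variable $\xi_t$ having the law of the noise. The $\xi_t$ are then i.i.d., and the chain rule for entropy gives $\sum_t\|\xi'_t-\xi_t\|_2^2\le C\,\mathrm{KL}(\mu'|\mu)$.

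Build $X^{(J)}$ from these $\xi_t$ and put $\delta_t=\|X_t'-X_t^{(J)}\|_2$. Since $M_{\theta^*}$ is bounded and $\xi_t$ is independent of the joint past,
\[
\delta_t\le\sum_ja_j\delta_{t-j}+C\|\xi_t'-\xi_t\|_2 .
\]
Young's convolution inequality and $\sum_ja_j<1$ give $\sum_t\delta_t^2\le C\,\mathrm{KL}(\mu'|\mu)$, as claimed.

By Young's inequality again, $(\sum_{t\le n}(h^t)^2)^{1/2}$ is an $\varepsilon$-Lipschitz function of the path for the Euclidean norm. Its law under $\mu$ therefore satisfies $T_2(C\varepsilon^2)$. Such a law is sub-Gaussian around its mean with variance proxy $C\varepsilon^2$, and satisfies the Poincar\'e inequality with constant $C\varepsilon^2$ \cite{gl}. By \eqref{eq:XJ}, both properties pass to the stationary process. The mean and the $L^2$ norm differ by at most the standard deviation, which proves (a).

For (b), take $n=1$ and a smooth function $\phi$ with $\phi=0$ on $(-\infty,\delta/2]$, $0\le\phi'\le1$ and $\phi(a)\ge(a-\delta)_+$. Put $p=\P(h^0>\delta/2)$, so that $p\le4\delta^{-2}\E(h^0)^2\le1/2$. Then $(\E\phi(h^0))^2\le p\,\E\phi(h^0)^2$, and hence
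\[
\E\phi(h^0)^2\le2\,\mathrm{Var}\,\phi(h^0)\le C\varepsilon^2p. \qedhere
\]
\end{proof}

The next lemma is deterministic. Its second part is the source of the exact constant in the upper bound.

\begin{lemma}\label{lem:fekete}
Let $U$ be a cube centred at $0$ in the coordinates $(w,v)\in\R^{D-k}\times\R^k$. Let $\mathcal G_N$ be given by \eqref{eq:GN}, $\omega=(\log N)^\sigma$ and $R=\omega^\eta$. The following holds for large $N$ and every nonempty $Z\subset U$.
\begin{enumerate}
\item[(a)] There is $Z'\subset Z$ with $\#Z'\le\omega^{D+1}$ such that $\sup_Z|F|\le C(1+\max_{Z'}|F|)$ for all $F\in\mathcal G_N$.
\item[(b)] If $|w|\le N^{-1/3}$ on $Z$, there is $Z'\subset Z$ with $\#Z'\le CR^{7D}\omega^k$ such that $\sup_Ze^F\le3\sum_{Z'}e^F$ for all $F\in\mathcal G_N$ with $\sup_Z|F|\le R^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal V$ be a space of bounded functions on $Z$, with basis $P_1,\ldots,P_J$. Choose $\theta_1,\ldots,\theta_J\in Z$ such that $|\det(P_i(\theta_j))|$ is at least half of its supremum. By Cramer's rule,
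\begin{equation}\label{eq:fek}
\sup_Z|P|\le2\sum_{j=1}^J|P(\theta_j)|\qquad\text{for all }P\in\mathcal V .
\end{equation}

(a) Let $r=\lceil\log N\rceil$ and $l=e^{-4}r^{1-\sigma}/(DB_1)$. Partition $U$ into $O(l^{-D})$ cubes of side at most $l$. On each cube, replace $F$ by its Taylor polynomial of degree $r-1$ at the centre. The resulting piecewise polynomial $P$ satisfies
\[
|F-P|\le N^2(DB_1l)^r\,r!^{\sigma-1}\le N^2e^{-4r}\le N^{-2}.
\]
For an integer $q$, the power $P^q$ lies in a space independent of $F$, of dimension at most $Cl^{-D}(qr)^D\le C(q\omega)^D$. Take $q=\lceil\log\omega\rceil$, apply \eqref{eq:fek} to $P^q$, and take $q$th roots. The factor $(2\omega^{D+1})^{1/q}$ is bounded, which proves (a).

(b) Replace $F$ by its Taylor polynomial of degree $8$ in $w$ at $w=0$. The error on $Z$ is $O(N^2N^{-3})$. The coefficients are functions of $v$. Since $(r+8)!\le C2^rr!$, they satisfy the bounds \eqref{eq:GN} up to a constant factor, with $2^\sigma B_1$ in place of $B_1$. Approximate them as in (a), in the variable $v$ only. We obtain $P$ with $|F-P|\le C/N$ on $Z$, and $P^q$ lies in a space independent of $F$, of dimension at most $Cq^{D-k}(q\omega)^k$. The same space can be taken to contain $(1+P/q)^q$.

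Take $q=\lceil R^7\rceil$. Uniformly on $Z$,
\[
(1+P/q)^q=\exp\big(P+O(P^2/q)\big)=\exp\big(F+o(1)\big).
\]
Applying \eqref{eq:fek} to this function proves (b).
\end{proof}

The last lemma shows that one block behaves like $\omega^k$ independent regular models, each observed over a logarithmic time span of order $s$.

\begin{lemma}\label{lem:block}
Assume \textbf{A4$'$} and $X=\xi$. Fix a cube $I\subset(0,1)^k$ and $b\ge1$. Let $s\to\infty$ and $\omega\to\infty$, with $\log\omega=O(\log s)$. Consider a model \eqref{eq:fM} with $G_0=0$ and $|G_\theta(x)-e^{-s}P_\omega(\theta,x)|\le e^{-5s}$ for all $\theta\in I$ and all $x$. Uniformly over such $G$, each of the following has probability tending to one:
\begin{enumerate}
\item[(a)] $\max_{e^{3s}\le n\le e^{6s}}\sup_I\ell_n\ge\tau\big(\log(\omega^ks)+b\big)$;
\item[(b)] $\sup_I\ell_{\lceil2e^{4s}\rceil}\ge(1-1/b)\,\tau k\log\omega$.
\end{enumerate}
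\end{lemma}
\begin{proof}
(a) Fix a large integer $q$, and then a small $\eta>0$. Let $\mathcal I$ be the set of pairs $i=(y,n_i)$, where $y$ is a grid point at distance at least $1/\omega$ from the complement of $I$, and $n_i\in\{e^{4s+l/q}:l\in\Z,\ 0\le l\le qs\}$. Then $\#\mathcal I\ge c_I\,q\,\omega^ks$ for some $c_I>0$. Put
\[
A=\log(\omega^ks)+b+1,\qquad \gamma_i=\sqrt{2A/(\tau n_i)} .
\]
Note that $A\to\infty$ and $A=O(\log s)$. All the estimates below are uniform over $\mathcal I$.

\medskip
\noindent\textbf{Step 1: test points.} Let $\theta^i=y+(\epsilon_i/\omega,0,\ldots,0)$, where $\epsilon_i=O(e^{-s}\sqrt A)$ solves $e^{-s}\sin(2\pi\epsilon_i)=\tau\gamma_i$. We have $\Pi_\omega(\theta^i-y)=1-O(\epsilon_i^2)$, and \eqref{eq:fM} gives $z_t=G^t\mathbf u+O((G^t)^2)$. Hence
\begin{equation}\label{eq:zeta}
\zeta^i_t:=z_t(\theta^i)/\tau=\gamma_i\big(\varphi_y^t\,\mathbf u+O(e^{-s})\big).
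\end{equation}
Let $E$ be the event that, for all $n\le e^{6s}$ and all $y,y'$,
\[
|T_n|\le e^s,\qquad\Big|\sum_{t\le n}\big(\varphi^t_y\varphi^t_{y'}-\mathbf 1_{y=y'}\big)\Big|\le e^{7s/2}.
\]
The summands are centred and bounded, and each depends on $O(\log s)$ consecutive noise variables. Hoeffding's inequality along residue classes and the exponential tail of $T_0$ give $\P(E^c)\le\exp(-e^{s/2})$.

Let $i=(y,n_i)$, $j=(y',n_j)$, $n\le2n_i$, $n'\le2n_j$ and $p,p'\in[0,1]$. On $E$, \eqref{eq:psi} and \eqref{eq:zeta} give
\begin{equation}\label{eq:key}
\sum_t\psi\big(p\zeta_t^i\mathbf 1_{t\le n}+p'\zeta_t^j\mathbf 1_{t\le n'}\big)=A\Big(p^2\frac n{n_i}+p'^2\frac{n'}{n_j}+2pp'\,\mathbf 1_{y=y'}\frac{n\wedge n'}{\sqrt{n_in_j}}\Big)+o(1).
\end{equation}
In the same way $\sum_{t\le n}\Psi(\tau\zeta_t^i)=\tau An/n_i+o(1)$. So, on $E$,
\begin{equation}\label{eq:ll}
\ell_n(\theta^i)=\tau\log\Lambda_n(\zeta^i)+o(1),\qquad n\le2n_i .
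\end{equation}
Let $t_i$ be the first $n$ with $\Lambda_n(\zeta^i)\ge e^A$, and put
\[
B_i'=\big\{|t_i/n_i-1|\le\eta,\ |T_{t_i}|\le e^s\big\},\qquad B_i=B_i'\cap E .
\]
On $B_i'$ the overshoot is negligible: $\log\Lambda_{t_i}(\zeta^i)=A+o(1)$. By \eqref{eq:ll}, it is enough to show that some $B_i$ occurs.

\medskip
\noindent\textbf{Step 2: one event.} Let $\P_i$ have density $\Lambda_{\lfloor2n_i\rfloor}(\zeta^i)$ with respect to $\P$. Since $\sum_{t\le2n_i}|\zeta_t^i|^2=O(A)$, this density has $L^2$ norm $e^{O(A)}$, and so $\P_i(E^c)\to0$. Under $\P_i$ and up to time $2n_i$, $\log\Lambda_n(\zeta^i)$ is the sum of a martingale with variance $O(A)$ and of the drift
\[
\sum_{t\le n}\big(\langle\zeta_t^i,\nabla\psi(\zeta_t^i)\rangle-\psi(\zeta_t^i)\big),
\]
which equals $An/n_i+o(1)$ on $E$. Doob's inequality gives $\P_i(B_i')\to1$. By optional stopping, $\P_i(B_i')=\E[\Lambda_{t_i}(\zeta^i)\mathbf 1_{B_i'}]$. As $\P(E^c)=o(e^{-A})$, we conclude that
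\begin{equation}\label{eq:one}
\P(B_i)=(1+o(1))\,e^{-A}.
\end{equation}

\medskip
\noindent\textbf{Step 3: two events.} For $i\ne j$, put $\rho=\mathbf 1_{y=y'}\sqrt{(n_i\wedge n_j)/(n_i\vee n_j)}$, so that $\rho\le e^{-1/(2q)}$. For $p\in[0,1]$, consider the martingale $\Lambda$ built on the predictable sequence $p\zeta_t^i\mathbf 1_{t\le t_i\wedge2n_i}+p\zeta_t^j\mathbf 1_{t\le t_j\wedge2n_j}$. By \eqref{eq:key}, the logarithm of its final value on $B_i\cap B_j$ is
\[
2pA+(p-p^2)A\Big(\frac{t_i}{n_i}+\frac{t_j}{n_j}\Big)-2p^2A\,\mathbf 1_{y=y'}\frac{t_i\wedge t_j}{\sqrt{n_in_j}}+o(1).
\]
Markov's inequality yields
\[
\P(B_i\cap B_j)\le\exp\Big(-2A\big[p+(1-\eta)(p-p^2)-(1+\eta)p^2\rho\big]+o(1)\Big).
\]
If $\rho\le A^{-2}$, the choice $p=1$ gives the bound $(1+o(1))e^{-2A}$. For each $i$ there are only $O(q\log A)$ other indices $j$. For these we take $p=1/(1+\rho)$, and the bracket is at least $1/(1+\rho)-\eta$. For $\eta$ small in terms of $q$, this is bounded below by a constant larger than $1/2$. These indices therefore contribute $o(e^{-A})$ in total.

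Put $\bar\mu=\#\mathcal I\,e^{-A}\ge c_I\,q\,e^{-b-1}$. By \eqref{eq:one} and the second moment inequality,
\[
\P\Big(\bigcup_iB_i\Big)\ge\frac{\big(\sum_i\P(B_i)\big)^2}{\sum_{i,j}\P(B_i\cap B_j)}\ge(1-o(1))\,\frac{\bar\mu}{1+\bar\mu}.
\]
Since $q$ is arbitrary, (a) follows.

\medskip
(b) Let $n=\lceil2e^{4s}\rceil$. Repeat the argument with the single value $n_i=n/(1+\eta)$ and with $A=(1-\eta)k\log\omega$. Now $\rho=0$ for all pairs and $\bar\mu\to\infty$. So, with probability tending to one, there is a first time in $[(1-\eta)n_i,n]$ at which some $\Lambda(\zeta^i)$ is at least $e^A$. Select such an index $i$ at this stopping time. From then until time $n$, $\log\Lambda(\zeta^i)$ changes by a martingale increment with variance $O(A)$, minus a compensator which is at most $C\eta A$. By \eqref{eq:ll}, $\sup_I\ell_n\ge\tau(1-C\eta)A-O_\P(\sqrt A)$. Taking $\eta$ small proves (b).
\end{proof}

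\end{document}
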